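# COMBINATORIAL DUELING BANDITS WITHOUT SCORES: OPTIMAL REGRET AND A COMPUTATIONAL GAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a combinatorial dueling bandit, a learner selects two *super arms* of $k$ out of $N$ arms, pairs their members, and observes $k$ binary preferences. Existing guarantees assume that latent scores generate the preferences. We drop this assumption and allow preferences to be cyclic, correlated and adversarial. We prove that the minimax regret is $\widetilde\Theta(\sqrt{k(N-k)T})$. For $k\le N/2$, this is the rate of semi-bandits with numerical rewards. We then show that this rate has a computational cost. Suppose that preferences are stationary and that the members of some super arm beat or tie all other arms. A simple algorithm attains the rate above for weak regret. For average regret, no polynomial-time algorithm comes within a factor $N^c$ of it, for some constant $c>0$, unless SAT has subexponential-time randomized algorithms. This holds although the problem is easy once the preferences are known. For unrestricted preferences, any regret bound $\mathrm{poly}(N)\,T^{1-b}$ is NP-hard to achieve.

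## 1 INTRODUCTION

The paper *Combinatorial Dueling Bandits* [CDB] models a user who is shown two lists of items and compares them pair by pair. It assumes that every arm has a latent score and that comparisons follow the Bradley–Terry–Luce (BTL) model. For linear scores in dimension $d$, it reports regret $\widetilde O(d\sqrt{kT}/\kappa_\mu)$, where $\kappa_\mu$ is the smallest slope of the link function.

Scores are a strong assumption, since the majority preferences of a population can cycle even when every user is consistent. For single arms the assumption is unnecessary: regret $O(\sqrt{NT})$ is efficiently achievable for arbitrary preferences (Saha & Gaillard, 2022, building on Ailon et al., 2014 and Dudík et al., 2015). We ask whether the same is true for super arms. The answer is yes statistically and no computationally.

The additive regret of [CDB] has exactly one natural extension to general preferences (Proposition 1). Write $K=k(N-k)$. For this regret we prove the following.

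1. **The minimax regret is $\widetilde\Theta(\sqrt{KT})$** (Theorems 1 and 3). The upper bound holds for adversarial preferences. For $k\le N/2$, the lower bound already holds under BTL. We also give a nearly tight contextual bound (Theorem 2).
2. **Weak regret is computationally easy** when a Condorcet super arm exists (Theorem 4).
3. **Average regret has a computational–statistical gap**, even for acyclic preferences (Theorem 5). For unrestricted preferences, every polynomial rate is NP-hard (Theorem 6).

The main difficulty in the upper bound is that there are $\binom N2$ unrelated preferences, and regret is not linear in the chosen set. A standard information-theoretic analysis pays for the entropy of the best super arm and gives $\widetilde O(k\sqrt{NT})$. We remove the extra factor $\sqrt k$ by writing the game as a mixture of games on random subsets of arms, in each of which only a single swap matters.

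The optimal policy is obtained through the minimax theorem and is not efficient. Theorems 5 and 6 show that inefficiency is unavoidable under standard assumptions. Related work is discussed in Appendix A.

## 2 PROBLEM SETTING

**Preference model.** Let $1\le k<N$, and let $\mathcal S$ be the family of $k$-subsets of $[N]$. Before play, the environment fixes matrices $Y_1,\dots,Y_T$, possibly at random. They satisfy $Y_t(i,j)=-Y_t(j,i)\in\{\pm1\}$ for $i\ne j$, and $Y_t(i,i)=0$. The value $+1$ means that $i$ is preferred to $j$. In round $t$, the learner chooses two ordered super arms $S_t^1,S_t^2$, which may overlap. It observes $Y_t(s^1_{t,l},s^2_{t,l})$ for $l=1,\dots,k$.

The environment is *stochastic* with matrix $P$ if the entries above the diagonal are independent across pairs and rounds, and $\mathbb EY_t=P$. A super arm $X$ is *Condorcet* if $P(i,j)\ge0$ for all $i\in X$ and $j\notin X$ (Gehrlein, 1985).

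**Comparing super arms.** Let $m=|X\setminus S|$. For a skew-symmetric matrix $P$, the *margin* of $X$ over $S$ is

$$\phi_P(X,S)=\frac1m\sum_{i\in X\setminus S}\ \sum_{j\in S\setminus X}P(i,j),\qquad \phi_P(X,X)=0. \tag{1}$$

This is the expected net number of wins when common arms are cancelled and the others are paired at random.

**Proposition 1.** *The margin is the only function $\psi_P(X,S)=-\psi_P(S,X)$ that is linear in $P$, is invariant under relabeling the arms, is nonnegative when $X$ is Condorcet, and equals $\sum_{i\in X}r_i-\sum_{i\in S}r_i$ when $P(i,j)=r_i-r_j$.*

Cancellation matters. Take the ranking $1\succ2\succ3$ with $P(1,2)=1$ and $P(1,3)=P(2,3)=0.1$. If all arms are paired at random, the top two arms $\{1,2\}$ lose to $\{1,3\}$.

**Performance measure.** The *average regret* against $X$ is

$$Reg_T^a(X)=\frac12\,\mathbb E\sum_{t=1}^T\big(\phi_{Y_t}(X,S_t^1)+\phi_{Y_t}(X,S_t^2)\big).$$

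In a stochastic environment, $Y_t$ may be replaced by $P$. For a Condorcet $X$, the *weak regret* is $Reg_T^w(X)=\mathbb E\sum_t\min_{p\in\{1,2\}}\phi_P(X,S_t^p)$.

For $k=1$, these are the usual dueling regrets up to a factor of two. Under BTL, the top $k$ arms form a Condorcet super arm. Its margin over $S$ lies between $2\kappa_\mu$ and $1/2$ times the score gap used in [CDB].

## 3 ARBITRARY PREFERENCES

### 3.1 THE TS-CDB ALGORITHM

We first treat the comparator $X$ as random, with an arbitrary known joint distribution with the environment.

---

**Algorithm 1** Thompson Sampling for Combinatorial Dueling Bandits (TS-CDB)

**Input:** a prior on $(X,Y_1,\dots,Y_T)$. In each round $t$:

1. Draw $S_t^1$ and $S_t^2$ independently from the posterior of $X$.
2. Draw independent uniform orderings $i_1,\dots,i_m$ of $S_t^2\setminus S_t^1$ and $j_1,\dots,j_m$ of $S_t^1\setminus S_t^2$.
3. Form the pairs $e_l=(i_l,j_l)$, and pair each common arm with itself.
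4. Observe $O_t=(Y_t(e_1),\dots,Y_t(e_m))$ and update the posterior.

---

Let $\mathcal F_t$ be the history before round $t$. Let $D_t$ be the decision in that round, including the order of the pairs.

### 3.2 REGRET ANALYSIS

The entropy of $X$ can be of order $k\log(N/k)$. The next lemma lets us pay only for the values that matter in a given round, even though these values change over time.

**Lemma 1.** *Let $Z$ be a function of $X$, and let $\mathcal L_t$ be a list of at most $b$ values determined by $(\mathcal F_t,D_t)$. Put $Z_t=Z$ if $Z\in\mathcal L_t$, and $Z_t=\bot$ otherwise. Then*

$$\sum_{t=1}^T I(Z_t;O_t\mid\mathcal F_t,D_t)\le\log(1+bT).$$

**Theorem 1.** *For every prior, TS-CDB has expected average regret at most $C\sqrt{KT}\log^2(NT)$, where $C$ is an absolute constant. Consequently, there is a randomized policy, depending only on $N,k,T$, such that for every environment*

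$$\max_{X\in\mathcal S}Reg_T^a(X)\le C\sqrt{k(N-k)T}\,\log^2(NT).$$

For example, when $N=2k$, the regret per slot and round falls below $\varepsilon$ after $\widetilde O(1/\varepsilon^2)$ rounds. By then the learner has seen only $\widetilde O(N/\varepsilon^2)$ of the $\binom N2$ pairs. The proof also applies when $\mathcal S$ is any family of $k$-sets.

For the contextual problem, the environment also fixes contexts $z_t$ from a finite set and reveals $z_t$ at the start of round $t$. The comparator plays $\pi(z_t)\in\mathcal S$ for some $\pi$ in a finite class $\Pi$.

**Theorem 2.** *Some policy has average regret at most $\sqrt{2KT\log|\Pi|}$ against every $\pi\in\Pi$ in every environment.*

The class may consist of the top-$k$ rules of finitely many linear or neural scorers. None of them needs to describe the preferences correctly. Both upper bounds are tight up to logarithms.

**Theorem 3.** *For every policy, each of the following holds in some stochastic environment with a Condorcet super arm $X$.*

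*(a) If $k\le N/2$, then $Reg_T^a(X)=\Omega(\min\{kT,\sqrt{kNT}\})$, and the environment can be taken to be BTL. If $k\le N/4$, the same holds for weak regret.*

*(b) For every $k$ and every $T\ge K$, we have $Reg_T^a(X)\ge\sqrt{KT}/32$.*

*Moreover, if $T/n\ge K$ is an integer, there is a class of $(K+1)^n$ policies on $n$ contexts whose minimax regret is at least $\sqrt{nKT}/32$.*

## 4 PREFERENCES WITH A CONDORCET SUPER ARM

In this section the environment is stochastic and has a Condorcet super arm $X$. Preferences inside $X$, and inside its complement, are arbitrary.

### 4.1 THE SWAPCDB ALGORITHM

Replacing an arm by one that beats it never decreases the overlap with $X$. Our second algorithm tests such swaps for a random number of rounds, which handles preferences of all strengths at once.

---

**Algorithm 2** SwapCDB

Set $q=\min\{k,N-k\}$, $L=\lceil\log_2T\rceil$ and $\beta=\log(2T)$. Start from any $A\in\mathcal S$ and repeat the following stage.

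1. Draw $a\in\{0,\dots,L\}$ with probability proportional to $2^{-a}$.
2. Draw a uniform matching of $q$ pairs $(i,j)$ with $i\notin A$ and $j\in A$.
3. For $2^a$ rounds, play $A$ against the super arm in which each matched $j$ is replaced by its partner $i$.
4. Replace $j$ by $i$ in $A$ whenever the observed mean of $Y(i,j)$ in this stage exceeds $\sqrt{2\beta\,2^{-a}}$.

---

### 4.2 REGRET ANALYSIS

**Theorem 4.** *SwapCDB uses $O(N+\log T)$ operations per round and satisfies $Reg_T^w(X)=O(\sqrt{KT}\log^{3/2}(2T))$ for every Condorcet $X$.*

SwapCDB explores freely with its second super arm. Average regret charges for both super arms, and for it we obtain a weaker efficient bound.

**Proposition 2.** *Given $P$, one can find in polynomial time a super arm with zero regret against every Condorcet $X$. Without knowing $P$, a polynomial-time policy achieves $Reg_T^a(X)=O(kN\sqrt{T\log(NT)})$.*

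## 5 COMPUTATIONAL LIMITS

Call a randomized policy *efficient* if it runs in time $\mathrm{poly}(N,T)$. Some polynomial loss in Proposition 2 is necessary.

**Theorem 5.** *Assume that, for some $\epsilon>0$, SAT instances of size $n$ cannot be decided in randomized time $2^{O(n^\epsilon)}$. Then there is $c>0$ such that no efficient policy guarantees*

$$Reg_T^a(X)=O\big(N^c\sqrt{kNT}\big)$$

*for all stochastic environments and Condorcet super arms $X$. This holds even if the relation $P(i,j)>0$ is acyclic.*

The assumption is weaker than the randomized exponential time hypothesis. There is no such gap for $k=1$ (Saha & Gaillard, 2022), for numerical feedback (Audibert et al., 2014), or for weak regret (Theorem 4).

By Proposition 2, the hardness comes from exploration alone. In our construction, comparisons against special *probe* arms are the most informative ones. A probe is cheap to play only together with the arms that beat it. Learning at the optimal rate therefore requires packing many probes into one super arm, and this packing problem is hard.

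Competing with every super arm under unrestricted preferences is harder still.

**Theorem 6.** *Fix $a,b>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient policy guarantees $\max_XReg_T^a(X)=O(N^aT^{1-b})$ for all stochastic environments. This holds even if $k=N/2$ and the policy is given $P$.*

## 6 CONCLUSION

For $k\le N/2$, latent scores do not improve the minimax regret of combinatorial dueling bandits by more than logarithmic factors. Without scores, however, efficient policies cannot reach that regret under standard complexity assumptions. We have not determined the logarithmic factors. We also leave open the best efficient rate between Theorem 5, whose exponent is small, and Proposition 2.

## A RELATED WORK

**Combinatorial bandits.** With numerical semi-bandit feedback, the minimax rate for choosing $k\le N/2$ arms is $\sqrt{kNT}$ (Audibert et al., 2014; Lattimore et al., 2018). Regret bounds for subsets under relative feedback rely on item utilities ([CDB]; Saha & Gopalan, 2019; Cesa-Bianchi & Papini, 2026). For $N$ unrelated BTL scores, the bound of [CDB] is $\widetilde O(N\sqrt{kT}/\kappa_\mu)$, while Theorem 1 gives score regret $\widetilde O(\sqrt{kNT}/\kappa_\mu)$.

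**General preferences.** Dudík et al. (2015) and Saha & Gaillard (2022) treat $k=1$. Multi-dueling bandits display several arms but compete with a single arm (Akash et al., 2026). Top-$k$ identification has been studied under a total order (Mohajer et al., 2017; Ren et al., 2020) and for Borda scores (Heckel et al., 2019). Cohen et al. (2021) compare whole teams under a total order.

The closest model without scores is that of Chen et al. (2020). They study pure exploration with fixed positions, which makes the payoff bilinear. To our knowledge, regret for the margin (1) has not been studied for $k>1$.

**Techniques.** Lemma 3 and Theorem 2 adapt the information ratio of Russo & Van Roy (2016). We pass from priors to adversaries as in Bubeck et al. (2015). Drawing both contestants by posterior sampling appears in Wu & Liu (2016). The monotonicity behind SwapCDB is the 0–1 principle for comparator networks. Theorem 5 uses the PCP of Khot (2006) and randomized products (Berman & Schnitger, 1992). Running a learner on an environment simulated without the hidden solution is also the strategy of Kane et al. (2022).

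## B PROOF OF PROPOSITION 1

The margin clearly has the listed properties. Conversely, fix $X\ne S$ and write $\psi_P(X,S)=\sum_{i<j}c_{ij}P(i,j)$.

If $i$ and $j$ lie on the same side of $X$, then $X$ is Condorcet for the matrices of either sign supported on $\{i,j\}$. Hence $c_{ij}=0$. By antisymmetry, the same holds for pairs on the same side of $S$.

If $i\in X\cap S$ and $j\notin X\cup S$, both super arms are Condorcet for the matrix supported on this pair with $P(i,j)=1$. So this coefficient vanishes too.

Only the pairs in $(X\setminus S)\times(S\setminus X)$ remain. Relabeling makes their coefficients equal, and the last property makes them $1/m$. $\square$

## C THEORETICAL ANALYSIS OF TS-CDB

Within a round, write $A=S_t^1$, $B=S_t^2$ and $Y=Y_t$. Given $\mathcal F_t$, the decision is independent of $(X,Y)$. The symbols $\mathbb E_t,\mathbb P_t,I_t,H_t$ denote expectation, probability, mutual information and entropy under the posterior of $(X,Y)$. The decision and all auxiliary sets are held fixed in them. For any function $W$ of $X$ and any pair $e$, Pinsker's inequality gives

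$$\mathbb E_t\big(\mathbb E_t[Y(e)\mid W]-\mathbb E_tY(e)\big)^2\le2I_t(W;Y(e)). \tag{2}$$

### C.1 PROOF OF LEMMA 1

Let $\xi$ record the first round $s$ with $Z\in\mathcal L_s$, together with the position of $Z$ in that list. Set $\xi=\bot$ if there is no such round. Then $\xi$ takes at most $1+bT$ values.

Given $(\mathcal F_t,D_t)$, the variable $Z_t$ is a function of $\xi$. Indeed, if $s\le t$ then $Z$ can be decoded, and otherwise $Z_t=\bot$. By data processing and the chain rule, the sum is at most

$$\sum_tI(\xi;O_t\mid\mathcal F_t,D_t)\le I(\xi;\mathcal F_{T+1})\le\log(1+bT).\qquad\square$$

### C.2 PROOF OF THEOREM 1

For $R\subseteq[N]$, define $W_R(X,A)=(i,j)$ if $R\cap(X\setminus A)=\{i\}$ and $R\cap(A\setminus X)=\{j\}$. Otherwise let $W_R(X,A)=\bot$. Set $Y(\bot)=0$, and abbreviate $W_R=W_R(X,A)$. A *$\lambda$-random* set contains each arm independently with probability $\lambda$.

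**Lemma 2.** *If $R$ is $\lambda$-random inside the integral, then*

$$\phi_Y(X,A)=\int_0^1\frac{2(1-\lambda)}{\lambda^2}\,\mathbb E_R\,Y(W_R)\,d\lambda .$$

*The integrand is at most $2K$ in absolute value.*

*Proof.* Both sides vanish if $X=A$, so let $m=|X\setminus A|\ge1$. Each of the $m^2\le K$ pairs in (1) equals $W_R$ with probability $\lambda^2(1-\lambda)^{2m-2}$. Finally, $\int_0^12(1-\lambda)^{2m-1}d\lambda=1/m$. $\square$

Fix $\lambda$, and let $R$ be $\lambda$-random and independent of the whole interaction. Define

$$\iota(R,e)=I_t(W_R;Y(e)),\qquad\iota(R,\bot)=0,\qquad J_t=\mathbb E\,\iota\big(R,W_R(B,A)\big).$$

**Lemma 3.** *In round $t$, we have $\mathbb E\,Y(W_R)\le\lambda\sqrt{2KJ_t}$.*

*Proof.* Given $\mathcal F_t$, the sets $A$ and $B$ are exchangeable and independent of $Y$. Exchanging them reverses the pair $W_R(B,A)$, so $\mathbb E\,Y(W_R(B,A))=0$.

Fix $\mathcal F_t$, $A$ and $R$. For $e\in(R\setminus A)\times(R\cap A)$, let $w_e=\mathbb P_t(W_R=e)$. This is also the probability that $W_R(B,A)=e$. Let $\delta_e=\mathbb E_t[Y(e)\mid W_R=e]-\mathbb E_tY(e)$, so that (2) gives $w_e\delta_e^2\le2\iota(R,e)$. The conditional mean of $Y(W_R)-Y(W_R(B,A))$ is

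$$\sum_ew_e\delta_e\le\sqrt{|R\setminus A|\,|R\cap A|}\ \sqrt{2\sum_ew_e\,\iota(R,e)}.$$

Take expectations, apply Cauchy–Schwarz, and use $\mathbb E[|R\setminus A||R\cap A|]=\lambda^2K$. $\square$

**Lemma 4.** *Uniformly in $\lambda$, we have $\sum_{t\le T}J_t=O(\log^2(NT))$.*

*Proof.* Let $r=\lceil3\log(NT)/\lambda\rceil$. Put $X^\circ=X$ if $|X\setminus A|\le r$, and $X^\circ=\bot$ otherwise. We first show that

$$J_t\le4\,\mathbb EI_t(W_R;O_t)+2\lambda\,\mathbb EI_t(X^\circ;O_t)+\mathbb EH_t(W_R\mid X^\circ). \tag{3}$$

Fix $\mathcal F_t,A,B$ with $m=|B\setminus A|\ge1$. The case $m=0$ contributes nothing to $J_t$. The event $W_R(B,A)\ne\bot$ has probability

$$\gamma=m^2\lambda^2(1-\lambda)^{2m-2}\le m\lambda,$$

where we used $m\lambda(1-\lambda)^{m-1}\le1$.

Conditional on this event, $R$ is distributed as $Q+e$. Here $Q$ is a $\lambda$-random subset of $[N]\setminus(A\triangle B)$, the pair $e$ is independent and uniform on $(B\setminus A)\times(A\setminus B)$, and $Q+e$ adds both arms of $e$ to $Q$. In particular,

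$$\gamma\,\mathbb E\,G(Q+e)\le\mathbb E\,G(R)\qquad\text{for every function }G\ge0. \tag{4}$$

Take $Q$ and $e$ independent of the played pairs. Each played pair $e_l$ has the same law as $e$. With $n=\lceil m/2\rceil$, the contribution to $J_t$ therefore equals

$$\frac\gamma n\sum_{l\le n}\mathbb E\,I_t(W_{Q+e_l};Y(e_l)).$$

Let $O_{<l}$ be the outcomes of the first $l-1$ pairs. By the chain rule,

$$I_t(W_{Q+e_l};Y(e_l))\le I_t(W_{Q+e_l};O_{<l})+I_t(X^\circ;Y(e_l)\mid O_{<l})+H_t(W_{Q+e_l}\mid X^\circ).$$

We bound the three terms in turn.

- Given the earlier pairs, $e_l$ is uniform on $(m-l+1)^2\ge m^2/4$ pairs. So the first term has mean at most $4\,\mathbb EI_t(W_{Q+e};O_{<l})\le4\,\mathbb EI_t(W_{Q+e};O_t)$. Now apply (4).
- The second terms sum over $l$ to at most $I_t(X^\circ;O_t)$, and $\gamma/n\le2\lambda$.
- The third term is bounded by (4).

This proves (3). We now sum its three terms over rounds.

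For fixed $R$, apply Lemma 1 to $Z=X\cap R$. Take as the list all sets obtained from $A\cap R$ by one swap inside $R$. There are at most $K$ of them, and $W_R$ is a function of $Z_t$ and $A$. Hence

$$\sum_t\mathbb EI_t(W_R;O_t)\le\log(1+KT).$$

Next apply Lemma 1 to $Z=X$, with the list of super arms within $r$ swaps of $A$. This list has at most $(1+K)^r$ members, so

$$\lambda\sum_t\mathbb EI_t(X^\circ;O_t)\le\lambda r\log(1+K)+\log(1+T)=O(\log^2(NT)).$$

Finally, let $\widetilde W=W_R$ if $X^\circ=\bot$, and $\widetilde W=\bot$ otherwise. Given $A$ and $R$, the pair $(X^\circ,\widetilde W)$ determines $W_R$. So the last term of (3) is at most the unconditional entropy $H(\widetilde W)$. We have

$$\varepsilon:=\mathbb P(\widetilde W\ne\bot)\le Ke^{-2\lambda r}\le(NT)^{-4}.$$

Hence $H(\widetilde W)\le\varepsilon\log(eN^2/\varepsilon)\le2N\sqrt\varepsilon\le1/T$. $\square$

*Proof of Theorem 1.* The two super arms have the same expected regret. Split the integral of Lemma 2 at $\lambda_0=(KT)^{-1/2}$. By Lemmas 3 and 4, the expected regret is at most

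$$2KT\lambda_0+\int_{\lambda_0}^1\frac2\lambda\sqrt{2KT\sum_tJ_t}\ d\lambda=O\big(\sqrt{KT}\log^2(NT)\big).$$

Consider the finite zero-sum game in which the learner chooses a deterministic policy, the opponent chooses $(X,Y_1,\dots,Y_T)$, and the payoff is the regret. TS-CDB achieves the bound against any given mixed strategy of the opponent. By von Neumann's minimax theorem, one randomized policy achieves it against all of them. $\square$

### C.3 PROOF OF THEOREM 2

Put a prior on the comparator $\pi$ and the environment, and include $z_t$ in $\mathcal F_t$. Run TS-CDB with $X=\pi(z_t)$ in round $t$.

Fix $A$. For each of the $K$ pairs $e\in([N]\setminus A)\times A$, let $u_e(X)$ be the coefficient of $Y(e)$ in $\phi_Y(X,A)$. The first played pair is uniform on $|B\setminus A|^2$ pairs, and $B$ has the posterior law of $X$. Hence $\mathbb E_tu_e(X)^2=\mathbb P(e_1=e\mid\mathcal F_t,A)$.

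Since $\mathbb E\phi_Y(B,A)=0$, inequality (2) and Cauchy–Schwarz give

$$\begin{aligned}\mathbb E\phi_Y(X,A)&=\mathbb E\sum_e\mathrm{Cov}_t(u_e(X),Y(e))\le\mathbb E\sum_e\sqrt{2\,\mathbb E_t[u_e(X)^2]\,I_t(X;Y(e))}\\&\le\sqrt{2K\,I(\pi;O_t\mid\mathcal F_t,D_t)}.\end{aligned}$$

The information terms sum to at most $\log|\Pi|$. Apply Cauchy–Schwarz over rounds, and then the minimax theorem. $\square$

## D PROOF OF THEOREM 3

We use a standard change of measure. Suppose that $P$ and $P'$ differ only at entries where both have absolute value at most $1/2$. Let $n_e$ count the comparisons of the unordered pair $e$. Then every function $F\in[0,2T]$ of the history satisfies

$$|\mathbb E_{P'}F-\mathbb E_PF|\le2T\sqrt{\sum_e(P(e)-P'(e))^2\,\mathbb E_Pn_e}. \tag{5}$$

This follows from the chain rule and Pinsker's inequality, because one comparison has divergence at most $2(P(e)-P'(e))^2$. By Jensen's inequality, (5) can be averaged over randomness shared by $P$ and $P'$. Below, $T_i$ counts the appearances of arm $i$ in the $2T$ played super arms.

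**Part (a).** Make each arm *good* independently with probability $k/N$, and *bad* otherwise. Let $r_i=\varepsilon$ for good arms and $r_i=0$ for bad arms, where $\varepsilon=\frac1{40}\min\{1,\sqrt{N/(kT)}\}$. Set $P(i,j)=r_i-r_j$. With only two levels, this is also a BTL model. Let $X$ be a set of $k$ best arms.

We have $\sum_i\mathbb E[T_i\mid i\text{ bad}]\le4kT$. By (5),

$$\mathbb E[T_i\mid i\text{ good}]\le\mathbb ET_i+2T\varepsilon\sqrt{\mathbb E[T_i\mid i\text{ bad}]}.$$

So the total number $G$ of appearances of good arms satisfies

$$\mathbb EG\le\frac kN\big(2kT+4T\varepsilon\sqrt{kNT}\big)\le kT\Big(\frac{2k}N+0.1\Big).$$

The set $X$ contains at least $(1-1/e)k\ge0.63k$ good arms in expectation. To see this, throw the good arms uniformly into $k$ bins and count the nonempty bins.

For $k\le N/2$, the average regret is thus at least $\varepsilon(0.63kT-\mathbb EG/2)\ge0.08\,\varepsilon kT$. For $k\le N/4$, the weak regret is at least $\varepsilon(0.63kT-\mathbb EG)\ge0.03\,\varepsilon kT$.

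**Part (b).** Fix $S_0\in\mathcal S$ and $\varepsilon=\frac18\sqrt{K/T}$. Let $P(j,i)=\varepsilon$ for $j\in S_0$ and $i\notin S_0$, and let all other pairs be tied. With $U=\sum_{i\notin S_0}T_i$, the regret against $S_0$ is $\varepsilon\,\mathbb E_PU/2$. We are done if $\mathbb E_PU\ge T$.

Otherwise, some pair $e=\{i,j\}$ with $i\notin S_0$ and $j\in S_0$ has $\mathbb E_Pn_e\le T/K$. Reverse this one preference to obtain $P'$. Then $X=S_0-j+i$ is Condorcet for $P'$, and $\phi_{P'}(X,S_0)=\varepsilon$.

Let $F\ge2T-U$ count the played super arms equal to $S_0$. By (5), $\mathbb E_{P'}F\ge T-T/2$. The regret under $P'$ is therefore at least $\varepsilon T/4=\sqrt{KT}/32$.

**Contexts.** By part (b) and the minimax theorem, some prior on these $K+1$ matrices forces regret $\sqrt{KT/n}/32$ in $T/n$ rounds. Show each context for $T/n$ rounds, with an independent draw from this prior. Let $\Pi$ consist of all assignments of the $K+1$ corresponding super arms to the contexts. $\square$

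## E THEORETICAL ANALYSIS OF THE EFFICIENT POLICIES

### E.1 PROOF OF THEOREM 4

Run the algorithm for $T$ complete stages, which cover the first $T$ rounds. Let $\Delta_s=\phi_P(X,A)\ge0$ at the start of stage $s$.

A swap increases $|X\setminus A|$ only if $i\notin X$ and $j\in X$. In that case $P(i,j)\le0$, so Hoeffding's inequality bounds its probability by $e^{-\beta}=1/(2T)$. Initially $|X\setminus A|\le q$. The expected number of swaps that decrease $|X\setminus A|$ is therefore at most $2q$.

Consider $(i,j)\in(X\setminus A)\times(A\setminus X)$ with $p=P(i,j)$ and $p^2\ge8\beta/T$.

- The pair is matched with probability $q/K$.
- The least $a$ with $2^a\ge8\beta/p^2$ is at most $L$. It is drawn with probability at least $2^{-a-1}\ge p^2/(32\beta)$.
- For this $a$ the threshold is at most $p/2$, so the swap occurs with probability at least $1/2$.

By Cauchy–Schwarz, the sum of $p^2$ over all pairs in $(X\setminus A)\times(A\setminus X)$ is at least $\Delta_s^2$. Pairs with $p^2<8\beta/T$ contribute at most $8\beta K/T$ to it. Hence

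$$2q\ge\frac q{64\beta K}\Big(\mathbb E\sum_{s\le T}\Delta_s^2-8\beta K\Big),\qquad\text{so}\qquad\mathbb E\sum_{s\le T}\Delta_s^2\le136\beta K.$$

The length of stage $s$ is independent of $\Delta_s$ and has mean at most $L+1$. The weak regret is thus at most $(L+1)\,\mathbb E\sum_s\Delta_s\le(L+1)\sqrt{136\beta KT}$. $\square$

### E.2 PROOF OF PROPOSITION 2

Given a digraph on $[N]$, consider the orderings that list its strongly connected components one after another, with all edges between components pointing forward. Call $S$ *safe* if it consists of the first $k$ arms of such an ordering.

Suppose that no edge enters $X$ from outside. Then $X$ is a union of components and is itself safe. Moreover, no edge goes from $X\setminus S$ to $S\setminus X$ for a safe $S$, since that edge would point backward between components. Taking the edges $\{(i,j):P(i,j)>0\}$ proves the first claim.

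For the second claim, let $c(n)=\sqrt{6\log(NT)/n}$. Include the edge $i\to j$ when the mean of its $n$ recorded outcomes exceeds $c(n)$. Call an arm *active* if it lies in a safe super arm. Equivalently, fewer than $k$ arms outside its component can reach it.

In each round, choose a pair of active arms with the fewest recorded outcomes, say $n_t$. Play safe super arms containing them, compare the two arms, and record that outcome. If only one arm is active, play it against itself.

Except with probability $1/(NT)$, all recorded means are within $c(n)$ of the truth. On this event no edge enters $X$, all arms of $X$ are active, and every non-edge between active arms has $P(i,j)\le2c(n_t)$. The regret in round $t$ is then at most $k\min\{1,2c(n_t)\}$. Summing over rounds and the $\binom N2$ pairs gives $O(kN\sqrt{T\log(NT)})$. $\square$

## F THEORETICAL ANALYSIS OF THE COMPUTATIONAL LIMITS

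### F.1 PROOF OF THEOREM 5

We use the following consequence of the quasi-random PCP theorem.

**Fact (Khot, 2006).** *For every sufficiently small $\epsilon>0$, there are constants $d$ and $0<\beta<\alpha\le1$ and a reduction that runs in time $2^{O(n^\epsilon)}$. It maps a SAT instance of size $n$ to a multiset of $d$-tuples over $[v]$. If the instance is satisfiable, some set of $v/2$ points contains at least an $\alpha$ fraction of the tuples. Otherwise, every such set contains at most a $\beta$ fraction.*

Fix a small $\epsilon$ for which the assumption of the theorem holds. Constants below may depend on $\epsilon$. We may assume that $v$ is large, since bounded $v$ is handled by exhaustive search.

**Step 1: amplifying the gap.** Choose $0<\eta\le1/4$ with $\beta'=\beta(1-3\eta)^{-d}<\alpha$. In the unsatisfiable case, every set of at most $(1/2+\eta)v$ points contains at most a $\beta'$ fraction of the tuples. Indeed, passing to a random subset of size $v/2$ keeps each tuple with probability at least $(1-3\eta)^d$.

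Let $s$ be least with $(\alpha/\beta')^s\ge2v$. Draw $M=\lceil v\beta'^{-s}\rceil=v^{O(1)}$ sets independently, each the union of $s$ independent random tuples. Put $g=v^2$. Chernoff bounds and a union bound over the $2^v$ subsets of $[v]$ give the following with probability $1-o(1)$.

- **Yes case.** Some set $Z$ of $v/2$ points contains at least $g$ of the $M$ sets.
- **No case.** Every set of at most $(1/2+\eta)v$ points contains at most $12v$ of them.

We show that the policy in the theorem would distinguish these cases in time $\mathrm{poly}(v)$.

**Step 2: the environment.** There are three kinds of arms.

- Each point of $[v]$ has a block of $b=\lceil2v/\eta\rceil$ *support arms*.
- Each of the $M$ sets is a *probe*.
- There are $g$ groups of $M$ *candidates*. Independently for each group, with probability $1/2$ one uniformly chosen candidate is *good*. All other candidates are *bad*.

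Let $k=bv/2+2g$. Then $k\le(1/2+\eta)bv$, $k=\Theta(g)$ and $N=\Theta(gM)$. Set

$$T=N^{12},\qquad\rho=v^{1/13},\qquad\sigma=\rho^2\sqrt{M/T},\qquad\tau=\rho^6\sqrt{M/T}.$$

The positive entries of $P$ are listed below, and all other pairs are tied.

| Winner | Loser | Entry |
|---|---|---|
| good candidate | any support arm | $\sigma$ |
| support arm of a point | probe containing that point | $1$ |
| any probe | bad candidate | $\tau$ |

This relation is acyclic. It does not depend on $Z$, so the environment can be simulated in polynomial time.

Choose $0<c\le1/2$ such that $N^c\le\rho$ for all large $v$. Suppose that an efficient policy has the stated guarantee. Its regret against each Condorcet super arm is then $O(\rho g\sqrt{MT})$.

Call a super arm *heavy* if it has more than $12v$ probes. Call it *supported* if it contains every support arm that beats one of its probes. We simulate the policy and accept if it ever plays a heavy supported super arm. A super arm contains at most $(1/2+\eta)v$ complete blocks, so we never accept in the No case.

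It remains to show that we accept with probability greater than $N^{-2}$ in the Yes case, since $O(N^2)$ repetitions then decide SAT. Suppose that we do not.

**Step 3: heavy super arms are rare.** For each support arm $i$, let $X_i$ consist of all good candidates, the arm $i$, and enough further support arms to reach size $k$. Each $X_i$ is Condorcet. Every unsupported $S$ has $\phi_P(X_i,S)\ge1/k$ for some $i$.

Summing the regret guarantee over $i$, we find that the expected number of unsupported super arms played is at most $N^4\sqrt T=T/N^2$. The expected number of heavy super arms played is therefore at most $3T/N^2$.

**Step 4: consequences of low regret.** Let $X$ consist of all good candidates, the blocks of $Z$, exactly $g$ probes contained in $Z$, and enough further support arms to reach size $k$. This is possible because at most $g$ candidates are good. The set $X$ is Condorcet.

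Consider a super arm $S$ that is not heavy, so that it has at most $g/4$ probes. Suppose that it misses $x\le g$ good candidates and contains $y$ bad ones. Then $X\setminus S$ contains at least $3g/4$ probes. Hence $S\setminus X$ has at least $3g/4$ arms, of which at least $g/2-y$ are support arms. Since $\tau\ge4\sigma$,

$$k\,\phi_P(X,S)\ge\sigma x\Big(\frac g2-y\Big)+\frac{3g}4\tau y\ge\frac g2(\sigma x+\tau y).$$

Let $n_{\rm miss}$, $n_{\rm bad}$ and $n_{\rm probe}$ be the expected totals of $x$, of $y$ and of the number of probes over all $2T$ played super arms. By Step 3, heavy super arms contribute at most $3T/N$ to each total. The regret guarantee gives

$$n_{\rm miss}=O(gT/\rho),\qquad n_{\rm bad}=O(gT/\rho^5),\qquad n_{\rm probe}=O(vT). \tag{6}$$

**Step 5: the policy has too little information.** For a candidate $u$, let $T_u$ count its appearances and $C_u$ its comparisons with probes. Let $\mathbb E^0_u$ denote expectation given that the group of $u$ has no good candidate. By (5),

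$$\mathbb E[T_u\mid u\text{ good}]\le\mathbb E^0_uT_u+2T\sqrt{\sigma^2\,\mathbb E^0_uT_u+\tau^2\,\mathbb E^0_uC_u}.$$

The conditioning event has probability $1/2$. Hence $\sum_u\mathbb E^0_uT_u\le2n_{\rm bad}$ and $\sum_u\mathbb E^0_uC_u\le2n_{\rm probe}$.

Each of the $gM$ candidates is good with probability $1/(2M)$. The expected number of appearances of good candidates is $gT-n_{\rm miss}$. By Cauchy–Schwarz,

$$gT-n_{\rm miss}\le\frac{n_{\rm bad}}M+gT\sqrt{\frac{2(\sigma^2n_{\rm bad}+\tau^2n_{\rm probe})}{gM}}.$$

By (6) and $g=v\rho^{13}$, both $\sigma^2n_{\rm bad}$ and $\tau^2n_{\rm probe}$ are $O(gM/\rho)$. The right side is thus $o(gT)$, while the left side is $(1-o(1))gT$. This is a contradiction. $\square$

Ties are not essential. Raising the zero entries in $X\times([N]\setminus X)$ to $T^{-2}$ makes any given Condorcet $X$ the unique one and preserves acyclicity. It changes the regret of any policy by only $O(k^2)$.

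### F.2 PROOF OF THEOREM 6

Positive 2-in-4-SAT is NP-complete (Schaefer, 1978). It asks whether $Cz=0$ has a solution $z\in\{\pm1\}^n$, where $C$ is the clause–variable incidence matrix.

Let $\Lambda=\mathrm{tr}(C^\top C)$ and $H=I-C^\top C/\Lambda$, so that $0\preceq H\preceq I$. For $w,w'\in\{\pm1\}^n$, we have $w^\top Hw'\le(w^\top Hw+n)/2$. Therefore

$$n-w^\top Hw'\ge\mathbf 1\{Cw\ne0\}/(2\Lambda). \tag{7}$$

Put $\delta=1/(8\Lambda n)$, and define

$$Q=\begin{pmatrix}0&H\\-H&0\end{pmatrix},\qquad s=(1-\delta)(\mathbf 1,-\mathbf 1),\qquad h=\frac{s-Q\mathbf 1}4.$$

Take $2n$ *core* arms and an even number $L$ of *padding* arms, with $k=n+L/2$. Let $P=Q$ on the core. Let $P(i,u)=4h_i/L$ for a core arm $i$ and a padding arm $u$, and let the padding arms be tied. Since $|4h_i|\le n+1$, this is a valid matrix for large $L$.

Encode the core parts of $X$ and $S$ by sign vectors $x$ and $y$. Let $D^+$ and $D^-$ be the core parts of $X\setminus S$ and $S\setminus X$, and define

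$$\Gamma(x,y)=\mathbf 1_{D^+}^\top Q\,\mathbf 1_{D^-}+\langle h,\mathbf 1_{D^+}-\mathbf 1_{D^-}\rangle.$$

Write $\circ$ for the entrywise product and $F(x)=x\circ Qx$. We have $\mathbf 1_{D^+}-\mathbf 1_{D^-}=(x-y)/2$ and $\mathbf 1_{D^+}+\mathbf 1_{D^-}=(\mathbf 1-x\circ y)/2$. Skew-symmetry of $Q$ then gives

$$8\Gamma(x,y)=(x-y)^\top Q(\mathbf 1-x\circ y)+4\langle h,x-y\rangle=\langle y,F(x)-s\rangle-\langle x,F(y)-s\rangle.$$

Suppose that $z$ is a solution. With probability $1-\delta$ let $x=\pm(z,z)$, and with probability $\delta$ let $x=(\mathbf 1,\pm\mathbf 1)$, using a uniform sign in both cases. Then $\mathbb EF(x)=s$ and $\mathbb Ex=\delta(\mathbf 1,0)$. For $y=(w,w')$, inequality (7) gives

$$8\,\mathbb E\Gamma(x,y)=\delta(n-w^\top Hw')-\delta^2n\ge\frac\delta{8\Lambda}\big(4\cdot\mathbf 1\{Cw\ne0\}-1\big). \tag{8}$$

Complete $x$ to a super arm $X$ with uniformly random padding arms, and take $L\ge n^3$. Fix any $S$. Both $X$ and $S$ have $L/2+O(n)$ padding arms. By Hoeffding's inequality, except with probability $2e^{-L^{1/3}}$, each of $X\setminus S$ and $S\setminus X$ has $L/4+O(L^{2/3})$ padding arms. Substituting in (1) yields

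$$\frac L4\,\mathbb E\phi_P(X,S)=\mathbb E\Gamma(x,y)+O(n^2L^{-1/3}).$$

Choose $L=\mathrm{poly}(n,\Lambda)$ so that the error is at most $\delta/(128\Lambda)$.

Run the policy on $P$, and test whether $Cw=0$ for each super arm played. Suppose that a solution is found with probability less than $1/2$. By (8), the expected regret against the random $X$ is then at least $T\delta/(32\Lambda L)$. For a sufficiently large polynomial $T$, this contradicts the bound $O(N^aT^{1-b})$. So a solution is found with probability at least $1/2$ whenever one exists, and $\mathrm{NP}=\mathrm{RP}$. $\square$
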